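# Size-Independent Linear Splitting Protocols for Distributed Resource Allocation Can Diverge under Arbitrarily Slow Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether splitting methods for distributed resource allocation survive changes of the network. We consider linear protocols with constant coefficients and one proximal step per iteration, which converge on fixed networks and whose equilibrium states do not depend on the network. Every such protocol obeys two conservation laws, which define a price inertia and a trade inertia. If the ratio of the two differs between two networks, then alternating between them at random times, however slowly, causes almost sure exponential divergence on a strongly convex quadratic problem with two resources. The problem depends on the protocol and on the switching time scale. This applies to DuSPA and P-EXTRA for any two distinct admissible weight matrices. We then bound the product of the inertias from below by the squared communication delay. It follows that every protocol of this class in which all agents run the same size-independent recursion diverges in this way on large even rings where two neighbors occasionally swap places. Finally, for doubly stochastic networks with a known spectral gap $\delta$, we give an algorithm whose *non-ergodic* KKT residual after $K$ rounds is $O(\frac{1}{\delta K})$ for general convex costs under arbitrary switching. This order is optimal among linear-span methods when the number of resources is unrestricted.

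**Index Terms**—Splitting methods, resource allocation, switching networks, conservation laws, impossibility results.

## I. INTRODUCTION

Splitting methods solve resource allocation problems with local constraints and non-smooth costs using constant stepsizes and neighbor communication. The DuSPA algorithm of Xu, Zhu, Soh and Xie [1] is a typical example, and related methods appear in [2]–[5]. On a fixed network, DuSPA needs neither strong convexity nor knowledge of the size or spectral gap of the network. Its authors left time-varying networks open and identified the conservation property as the difficulty.

Existing results for time-varying networks give up at least one of these features. Constant stepsizes are available for strongly convex costs, with a stepsize bound that depends on the costs [6], [7]. General convex costs have been handled by diminishing stepsizes [8] or by a growing number of communication rounds per iteration [9]. For consensus problems with Lipschitz costs, Kovalev *et al.* [10] obtained optimal complexity for an averaged output, using error feedback and a known spectral gap.

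As for negative results, failures of fixed-network methods have been observed in experiments [11], and worst cases of gradient methods under arbitrary switching have been computed in [12]. One might still expect slow switching to be harmless, since finitely many stable linear systems remain stable under a long enough dwell time [13]. That dwell time, however, depends on the costs. One might also expect more memory or better coefficients to remove any failure.

In this paper we show that both expectations are wrong for a broad class of protocols, specified in Definitions 1 and 2. The contributions are as follows.

1. We attach a price inertia $\kappa$ and trade inertias $\nu_{ij}$ to every protocol of the class on every network. If some ratio $\nu_{ij}/\kappa$ differs between two networks, no dwell time is safe for all costs with two resources (Theorem 4). Random switching times suffice for divergence. For DuSPA, every change of the weight matrix changes such a ratio (Corollary 10).
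2. We prove that $\kappa\nu_{ij}\ge D^2$, where $D$ is the communication delay between agents $i$ and $j$ (Lemma 2). From this we deduce that no size-independent protocol of the class survives slow switching on large rings, whatever its finite memory (Theorem 5).
3. We show that a known spectral gap is enough to remove the obstruction. The resulting algorithm keeps the non-ergodic rate of [1] under arbitrary switching, and its anchored form attains the optimal last-iterate rate (Theorem 8 and Proposition 9).

Several ingredients are borrowed. Treating all linear methods as one class follows Ryu [14]. The slow rotation of splitting methods between nearly parallel subspaces is well known [15], as is the growth of random products of matrices with determinant one [16]. Our algorithm combines second-order dynamic average consensus [17] with Halpern's anchoring [18], [19], and is related to the error feedback of [10], [20].

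*Notations:* We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, $J=\mathbf 1\mathbf 1^T/m$ and $P=I-J$. Subscripts index agents or iterations, and the superscripts in $z^1,z^2$ index resources. Matrices act on each resource separately. We put $\Delta x_k=x_k-x_{k-1}$ and $\mathrm{prox}_{\gamma\phi}(v)=\arg\min_z\{\phi(z)+\frac1{2\gamma}\|z-v\|^2\}$. The indicator function of $\{0\}$ is $\iota$, and $\dagger$ denotes the pseudoinverse.

## II. PROBLEM, PROTOCOLS AND ASSUMPTIONS

### A. A Motivating Example

Consider the joint dispatch of electricity and heat. Some buses have cogeneration units, some have no generator, and both commodities must balance. With loads absorbed into the costs, this is the case $d=2$ of

$$\min_{z_1,\dots,z_m\in\mathbb R^d}\ \sum_{i=1}^m\psi_i(z_i)\quad\text{s.t.}\quad\sum_{i=1}^m z_i=0,\qquad \psi_i=f_i+g_i. \tag{1}$$

We call $(\lambda^*,z^*)$ an *optimal pair* if $\mathbf 1^Tz^*=0$ and the price $\lambda^*$ belongs to $\partial\psi_i(z_i^*)$ for all $i$.

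*Assumption 1:* Each $g_i$ is proper, closed and convex. Each $f_i$ is convex with a Lipschitz gradient. An optimal pair exists.

Except in Section IV we take $f=0$, since a counterexample may be chosen from this subclass.

### B. Communication Network Model

A network is described by a weight matrix $W$ whose off-diagonal entries vanish for agents that are not linked. At iteration $k$ the agents use $W_k$.

*Assumption 2:* For some $\delta\in(0,1]$ and all $k$,

$$W_k\mathbf 1=\mathbf 1,\qquad \mathbf 1^TW_k=\mathbf 1^T,\qquad \|W_k-J\|\le\eta:=1-\delta .$$

Our negative results use only a mild kind of variation. Under *$T$-slow switching*, two networks $W^{(1)}$ and $W^{(2)}$ alternate, and the dwell times are independent and uniform on $\{T,\dots,2T\}$.

### C. Linear Splitting Protocols

A *linear protocol* has a finite-dimensional state space $X$ for each resource. On a network $W$ it runs

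$$z_{i,k}=\mathrm{prox}_{\gamma_i\psi_i}\big((C\xi_k)_i\big),\qquad \xi_{k+1}=A\xi_k+Bz_k. \tag{2}$$

The linear maps $A,B,C$ and the stepsizes $\Gamma=\mathrm{diag}(\gamma_i)>0$ may depend on $W$ in any way, but not on the costs. Initialization constraints, such as $\mathbf 1^Ty=0$ in DuSPA, are built into $X$. The marginal costs are

$$s_k=\Gamma^{-1}(C\xi_k-z_k),\qquad s_{i,k}\in\partial\psi_i(z_{i,k}).$$

*Definition 1:* A linear protocol is *exact* on a set of networks if there is one linear map $\Xi:\mathbb R\times\mathbf 1^\perp\to X$ such that, on each network of the set:

- (E1) $C\,\Xi(\lambda,z)=z+\lambda\Gamma\mathbf 1$ and $A\,\Xi(\lambda,z)+Bz=\Xi(\lambda,z)$ for all $(\lambda,z)$.
- (E2) If the network is held fixed, $d\le2$ and Assumption 1 holds, then from every initial state $\xi_k$ converges to $\Xi(\lambda^*,z^*)$ for some optimal pair.

Condition (E1) says that a change of network does not disturb an optimum already reached.

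*Definition 2:* A linear protocol defined for every $m$ is *size-independent* if $\Gamma=\gamma I$ and $CA^tB=h_t(W)$ for all $t\ge0$. Here $h_t$ is a polynomial of degree at most $N(t+1)$, and $\gamma$, $N$ and $h_t$ depend on neither $m$ nor $W$.

This holds whenever all agents run the same linear recursion, with fixed coefficients and a fixed number of multiplications by $W$ per iteration. We use Definition 2 only on rings with equal link weights, so coefficients computed from local degrees are also covered.

## III. DIVERGENCE ANALYSIS

### A. Basic Lemmas

Throughout this subsection, fix an exact protocol, a network and two agents $i\ne j$. Lemma 1 gives the conservation laws, Lemma 2 relates them to the communication delay, and Lemma 3 describes a slow oscillation that they govern. Put

$$u_0=\Xi(1,0),\qquad u_{ij}=\Xi(0,e_i-e_j),\qquad A'=A+B(e_ie_i^T+e_je_j^T)C .$$

**Lemma 1 (Conservation Laws):** There are unique linear functionals $\ell_0,\ell_{ij}$ on $X$ such that, for all $\xi\in X$ and $z\in\mathbb R^m$, with $\xi^+=A\xi+Bz$ and $s=\Gamma^{-1}(C\xi-z)$,

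$$\ell_0(\xi^+-\xi)=-\mathbf 1^Tz,\qquad \ell_{ij}(\xi^+-\xi)=-(s_i-s_j). \tag{3}$$

The *price inertia* $\kappa:=\ell_0(u_0)$ and the *trade inertia* $\nu_{ij}:=\ell_{ij}(u_{ij})$ are nonzero, and

$$A^n\to u_0\ell_0/\kappa,\qquad (A')^n\to u_{ij}\ell_{ij}/\nu_{ij}. \tag{4}$$

*Proof:* Suppose $\xi^+=\xi$, and take the costs $\psi_l(t)=s_lt+\frac12(t-z_l)^2$. They satisfy Assumption 1. The proximal step at $\xi$ returns $z$, so $\xi$ is a fixed point of (2). By (E2), $\xi=\Xi(\lambda^*,z^*)$ for an optimal pair. By (E1), $z=z^*$ and $s=\lambda^*\mathbf 1$.

Thus both right-hand sides of (3) vanish on the kernel of the linear map $(\xi,z)\mapsto\xi^+-\xi$. They therefore factor through it, which gives $\ell_0$ and $\ell_{ij}$. Taking $\xi=0$ in (3) yields

$$\ell_0(Be_l)=-1\ \text{ for all }l,\qquad \ell_{ij}(Be_i)=1/\gamma_i. \tag{5}$$

If all costs equal $\iota$, the iteration matrix is $A$ and the optimal pairs are $(\lambda,0)$. Hence $A^n\xi$ tends to a multiple of $u_0$. Also $\ell_0A=\ell_0$ by (3). Since $\ell_0\ne0$, we obtain $\kappa\neq0$ and the first limit.

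If $\psi_i=\psi_j=0$ and all other costs equal $\iota$, the iteration matrix is $A'$ and the optimal pairs are $(0,a(e_i-e_j))$. Here $s_i=s_j=0$, so $\ell_{ij}A'=\ell_{ij}$, and the same argument applies.

Finally, (4) determines the functionals up to scale, and (5) fixes the scale. ∎

*Remark 1:* Summing (3) over time explains the names. The inertia $\kappa$ is the accumulated shortage needed to raise the equilibrium price by one unit. The inertia $\nu_{ij}$ is the accumulated price gap needed to move one unit of allocation from $j$ to $i$.

We next introduce the test problem. For $\varepsilon\ge0$ and $\mu>0$, define on $\mathbb R^2$

$$\psi_i(a,b)=\frac{\mu a^2}2+\frac{(b-\varepsilon a)^2}{2\mu},\qquad \psi_j(a,b)=\frac{\mu a^2}2+\frac{b^2}{2\mu},\qquad \psi_l(a,b)=\frac{a^2+b^2}{2\mu}, \tag{6}$$

where $l\notin\{i,j\}$. The relations $s\in\partial\psi(z)$ read

$$s_i^1=\mu z_i^1-\varepsilon s_i^2,\quad z_i^2=\varepsilon z_i^1+\mu s_i^2,\quad s_j^1=\mu z_j^1,\quad z_j^2=\mu s_j^2,\quad z_l=\mu s_l. \tag{7}$$

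We also allow $\mu=0$. Then (7) describes the indicator functions of two lines, with $\psi_l=\iota$ for the other agents. In all cases $(0,0)$ is an optimal pair.

**Lemma 2 (Delay Inequality):** Let $D\ge1$ be an integer such that the $(i,j)$ and $(j,i)$ entries of $CA^tB$ vanish for $0\le t\le D-2$. Then

$$\kappa\,\nu_{ij}\ge D^2 .$$

In particular, $\kappa\nu_{ij}\geq1$ always holds.

*Proof:* By (4), for complex $|\zeta|>1$ we may define

$$Z(\zeta)=\Gamma^{-1}\big(I-C(\zeta I-A)^{-1}B\big).$$

For $z\in\mathbb C^m$, the state $\xi=(\zeta I-A)^{-1}Bz$ has $\xi^+=\zeta\xi$ and $s=-Z(\zeta)z$. No such pair $(z,s)$ with $z\ne0$ can satisfy the linear subgradient relations of an instance covered by (E2). Otherwise the real or the imaginary part of $\zeta^k\xi$ would be an unbounded trajectory.

*Step 1: a function that omits the negative axis.* Take $z=e_l$ and the instance in which $\psi_l=0$ and all other costs equal $\iota$. This shows $Z_{ll}\neq0$ for every $l$. Put $Y=Z_{ii}-Z_{ij}Z_{ji}/Z_{jj}$, and take

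$$z^1=e_i-(Z_{ji}/Z_{jj})e_j,\qquad z^2=\varepsilon e_i .$$

Then $s_j^1=0$, $s_i^1=-Y$ and $s_i^2=-\varepsilon Z_{ii}$. The relations (7) with $\mu=0$ would hold if $Y+\varepsilon^2Z_{ii}=0$. Since $\varepsilon\ge0$ is arbitrary, $Y/Z_{ii}\notin(-\infty,0]$.

The principal root $H=(Z_{ii}/Y)^{1/2}$ is therefore analytic with positive real part on $|\zeta|>1$. At infinity, $Z_{ij}$ and $Z_{ji}$ are $O(\zeta^{-D})$ and $Z_{ll}\to1/\gamma_l$. Hence $H=1+O(\zeta^{-2D})$.

*Step 2: behavior as $\zeta\downarrow1$.* By (4), $(\zeta-1)(\zeta I-A)^{-1}\to u_0\ell_0/\kappa$. With (5) and (E1), this gives

$$(\zeta-1)Z(\zeta)\to\mathbf 1\mathbf 1^T/\kappa. \tag{8}$$

The state $\xi$ associated with $z^1$ satisfies $\zeta\xi=A'\xi+\gamma_iYBe_i$. Since $1=z_i^1=(C\xi)_i+\gamma_iY$, we get

$$1=\gamma_iY\big(1+e_i^TC(\zeta I-A')^{-1}Be_i\big).$$

Using (4), (5) and $e_i^TCu_{ij}=1$, we conclude that

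$$Y(\zeta)/(\zeta-1)\to\nu_{ij}. \tag{9}$$

For real $\zeta>1$, the number $Y/Z_{ii}$ is real, and hence positive. Thus $\kappa\nu_{ij}>0$ and $(\zeta-1)H(\zeta)\to(\kappa\nu_{ij})^{-1/2}$.

*Step 3: bounding the residue.* By the Herglotz theorem [21], an analytic function on $|\zeta|>1$ with positive real part and value $1$ at infinity has the form

$$H(\zeta)=\int\frac{\zeta+\omega}{\zeta-\omega}\,d\vartheta(\omega)$$

for a probability measure $\vartheta$ on the unit circle. Step 1 gives $\int\omega^n d\vartheta=0$ for $0<|n|<2D$. Step 2 and dominated convergence give $2\vartheta(\{1\})=(\kappa\nu_{ij})^{-1/2}$. Therefore

$$2D=\int\Big|\sum_{n=0}^{2D-1}\omega^n\Big|^2d\vartheta\ \ge\ 4D^2\vartheta(\{1\})=\frac{2D^2}{\sqrt{\kappa\nu_{ij}}},$$

which is the claim. ∎

On the test problem, (2) is a linear iteration $\xi\mapsto M\xi$ on $X^2$. Define

$$U(a,b)=(a\,u_{ij},\,b\,u_0),\qquad \Lambda\xi=\Big(\frac{\ell_{ij}(\xi^1)}{\nu_{ij}},\frac{\ell_0(\xi^2)}{\kappa}\Big),\qquad \Omega(a,b)=\Big(\frac b{\nu_{ij}},-\frac a\kappa\Big).$$

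Note that $\Lambda U=I$ and that $U$ does not depend on the network.

**Lemma 3 (Slow Oscillation):** For every $L>0$ there are $C_L$ and $\varrho\in(0,1)$ such that, for all small $\varepsilon>0$, all $0\le\mu\le\varepsilon$ and all $0\le n\le2L/\varepsilon$,

$$\|M^n-Ue^{n\varepsilon\Omega}\Lambda\|\le C_L(\varepsilon+\mu/\varepsilon+\varrho^n). \tag{10}$$

Moreover, the outputs at a state $\xi$ satisfy

$$(z_i^1,s_i^2)=\Lambda\xi+O(\|\xi-U\Lambda\xi\|+\varepsilon\|\xi\|). \tag{11}$$

*Proof:* See Appendix A. ∎

### B. Main Results

**Theorem 4:** Let a linear protocol be exact on $\{W^{(1)},W^{(2)}\}$. Suppose that, for some $i\ne j$, the ratio $\nu_{ij}/\kappa$ takes different values $\rho_1,\rho_2$ on the two networks, and put

$$\sigma=\log\cosh\Big(\frac14\log\frac{\rho_2}{\rho_1}\Big)>0 .$$

Then for every sufficiently large $T$ there are positive definite quadratic costs on $\mathbb R^2$, with condition number $O(T^2)$, for which the following holds. Under $T$-slow switching, with probability one,

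$$\limsup_{k\to\infty}\frac1k\log\|z_k\|\ge\frac{\sigma}{4T} \tag{12}$$

for all initial states outside a proper subspace, which may depend on the switching times.

*Proof:* We use the costs (6) with $\varepsilon=L/T$ and $\mu=\beta\varepsilon$. We will choose $L$ large, then $\beta$ small, and then $T$ large. The condition number is $O(\mu^{-2})=O(T^2)$.

*Step 1: the mean gain from a switch.* Lemma 2 gives $\rho_1,\rho_2>0$. For network $q\in\{1,2\}$, define the norm

$$|(a,b)|_q^2=\rho_q^{1/2}a^2+\rho_q^{-1/2}b^2 .$$

In the coordinates $(\rho_q^{1/4}a,\rho_q^{-1/4}b)$, the flow $e^{t\Omega_q}$ is a rotation with constant nonzero speed. Let $q'$ be the other network and $\chi=(\rho_{q'}/\rho_q)^{1/2}$. A vector $c$ with angle $\varphi$ in these coordinates satisfies

$$\log\frac{|c|_{q'}}{|c|_q}=\frac12\log(\chi\cos^2\varphi+\chi^{-1}\sin^2\varphi).$$

The mean of the right-hand side over $\varphi$ is $\log\frac{\chi^{1/2}+\chi^{-1/2}}2=\sigma$, for both directions of switching. If $n$ is uniform on $\{T,\dots,2T\}$, then $n\varepsilon$ is uniform on a grid of mesh $\varepsilon$ in $[L,2L]$. Hence, uniformly in $c\ne0$,

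$$\mathbb E\log\frac{|e^{n\varepsilon\Omega_q}c|_{q'}}{|c|_q}=\sigma+O(1/L+\varepsilon). \tag{13}$$

Fix $L$ so that (13) is at least $3\sigma/4$ for small $\varepsilon$, and so that both flows complete a full turn in time $L/2$.

*Step 2: the actual iteration.* Let $\epsilon_0$ bound both $\varepsilon$ and the right-hand side of (10) for $T/2\le n\le2T$ on both networks. It can be made arbitrarily small by the choice of $\beta$ and $T$. Choose $C_0$ with $\|Uc\|\le\frac{C_0}2|c|_q$ for $q=1,2$.

Let $\xi$ be the state at the start of the $t$-th dwell period, let $q$ be the network of that period, and put $E_t=|\Lambda_q\xi|_q$. Start from $\xi_0=U(1,0)$. We claim that $0<\|\xi\|\le C_0E_t$ in every period. This is true initially.

Suppose it holds in period $t$, whose length is $n$. By (10), the next period starts from

$$\xi'=Uc+O(\epsilon_0E_t),\qquad c=e^{n\varepsilon\Omega_q}\Lambda_q\xi,\qquad |c|_q=E_t .$$

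Since $\Lambda_{q'}U=I$, it follows that $E_{t+1}=(1+O(\epsilon_0))|c|_{q'}$. For small $\epsilon_0$ this gives $0<\|\xi'\|\le C_0E_{t+1}$, proving the claim.

It also shows that the increments $\log(E_{t+1}/E_t)$ are uniformly bounded. By (13), their conditional means are at least $\sigma/2$ when $\epsilon_0$ is small. The strong law for bounded martingale differences yields

$$\liminf_{t\to\infty}\frac1t\log E_t\ge\frac\sigma2\quad\text{almost surely}.$$

*Step 3: the allocations.* Between steps $T/2$ and $T-1$ of period $t$, the vector $e^{n\varepsilon\Omega_q}\Lambda_q\xi$ passes within an angle $O(\varepsilon)$ of the first axis. By (10) and (11), $|z_i^1|$ is then at least a fixed multiple of $E_t$. Each period lasts at most $2T$ steps, so (12) holds for the chosen $\xi_0$.

For fixed switching times, $z_k$ is linear in $\xi_0$. The initial states that violate (12) therefore form a subspace, and we have shown that it is almost surely proper. ∎

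The next theorem shows that a size-independent design cannot avoid the hypothesis of Theorem 4. Fix a link weight $w\in(0,\frac14)$. Let $W^{(1)}$ be the ring through the agents $0,1,\dots,m-1$, with weight $w$ on each link and $1-2w$ on the diagonal. Let $W^{(2)}$ be the same ring with agents $0$ and $1$ interchanged.

**Theorem 5:** For every size-independent linear protocol there is $m_0$ such that, for each even $m>m_0$, one of the following holds:

- the protocol is not exact on $\{W^{(1)},W^{(2)}\}$;
- the protocol diverges as in Theorem 4, for every sufficiently large $T$.

*Proof:* Call an even $m\geq4$ *exceptional* if the protocol is exact on the two rings and all ratios $\nu_{ij}/\kappa$ agree on them. By Theorem 4, it suffices to bound the exceptional $m$.

Fix an exceptional $m$. By Definition 2, $Z(\zeta)$ acts on an eigenvector of $W$ with eigenvalue $x$ as multiplication by

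$$\hat Z(\zeta,x)=\frac1\gamma\Big(1-\sum_{t\ge0}h_t(x)\zeta^{-t-1}\Big),$$

which does not depend on $m$. Applying (8) to $\mathbf 1$ gives $(\zeta-1)\hat Z(\zeta,1)\to m/\kappa$. Hence $\kappa=m\kappa_0$ on both rings, with $\kappa_0$ independent of $m$.

The entry $Z_{ij}$ depends only on the ring distance between $i$ and $j$. Thus $Y=(Z_{ii}-Z_{ij})(Z_{ii}+Z_{ij})/Z_{ii}$, and (8), (9) give

$$\nu_{ij}=\lim_{\zeta\downarrow1}\frac{2(Z_{ii}-Z_{ij})}{\zeta-1}. \tag{14}$$

So $\nu_{ij}$ is a function of the ring distance, and it is the same function on both rings. For $2\le j\le m/2$, the pair $(0,j)$ has distance $j$ on the first ring and $j-1$ on the second. Since $m$ is exceptional, all $\nu_{ij}$ must equal one number $\nu$.

On the first ring, the vector $((-1)^j)_j$ has eigenvalue $1-4w$ and sum zero. By (14),

$$\frac{\hat Z(\zeta,1-4w)}{\zeta-1}=-\sum_{j=1}^{m-1}(-1)^j\frac{Z_{00}-Z_{0j}}{\zeta-1}\ \longrightarrow\ \frac\nu2 .$$

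Hence $\nu$ is the same for all exceptional $m$.

Finally, apply Lemma 2 to two antipodal agents. The degree bound on $h_t$ allows $D=\lceil m/(2N)\rceil$. Therefore $m\kappa_0\nu\ge m^2/(4N^2)$, that is, $m\le4N^2\kappa_0\nu$. ∎

*Remark 2:* The two rings are isomorphic and have the same spectrum, so the divergence is not caused by a loss of connectivity. The costs are chosen after the coefficients and $T$. There is thus no conflict with [6], [7], where the stepsize is chosen after the strong convexity modulus.

## IV. NON-ERGODIC CONVERGENCE RATE ANALYSIS

In this section $\delta$ is known, $d$ is arbitrary, and the smooth terms $f_i$ are allowed. After multiplying all costs by a common stepsize, we may assume that each $\nabla f_i$ is $2$-Lipschitz. We measure accuracy by the KKT residual

$$\mathrm{Res}(z)=\inf\big\{(\|Jz\|^2+\|Ps\|^2)^{1/2}:\ s_i\in\partial\psi_i(z_i)\ \text{for all } i\big\}.$$

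### A. Algorithm Development

Theorem 4 suggests making the conservation laws independent of the network. To this end, each agent accumulates its own marginal costs and uses the network only to track the average of these sums.

---

**Algorithm 1**

Set $\alpha=\delta^2/24$. Take $a_k=1$ (*plain mode*) or $a_k=k+1$ (*anchored mode*). Choose any $x_0$ and any $y_0$ with $\mathbf 1^Ty_0=0$. Set $\theta_0=0$, and let all vectors with index $-1$ be zero. For $k\ge0$:

1. **Local Update:**
$$z_k=\mathrm{prox}_g\big(x_k+y_k-\nabla f(y_k)\big),\qquad s_k=x_k+y_k-z_k .$$
2. **Tracking Update:**
$$b_k=W_{k-1}b_{k-1}+\alpha(a_ks_k-a_{k-1}s_{k-1}),\qquad \theta_{k+1}=W_k(\theta_k+b_k).$$
3. **Primal and Dual Update:**
$$y_{k+1}=y_0+\frac{\theta_{k+1}-\alpha\sum_{t\le k}a_ts_t}{a_{k+1}},\qquad x_{k+1}=x_0+\frac{\theta_{k+1}-\alpha\sum_{t\le k}a_tx_t}{a_{k+1}} .$$

---

Each iteration uses one round, in which $b_k$ and $\theta_k$ are sent. In plain mode, $\mathbf 1^Tx/\alpha$ and $(e_i-e_j)^T(y-\theta)/\alpha$ obey (3) on every network. The running sums and the mean of $\theta_k$ may grow, but this growth cancels in Step 3.

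### B. Basic Lemmas

For $p=(x,y)$ with $Jy=0$, compute $z$ and $s$ as in Step 1, and put

$$v=y-z,\qquad r(p)=(Ps-v,\ Ps).$$

The zeros of $r$ are exactly the points $p^*=(\mathbf 1\lambda^*,z^*)$ given by optimal pairs. Write $r_k=r(p_k)$, $\hat r_k=a_kr_k$ and $F_k=(P\theta_k,P\theta_k)$.

Assumption 2 gives $Jb_k=\alpha a_kJs_k$ and $J\theta_{k+1}=\alpha\sum_{t\le k}a_tJs_t$. Hence $Jy_k=0$ for all $k$, and

$$a_k(p_k-p_0)=F_k-\alpha\sum_{t<k}\hat r_t. \tag{15}$$

**Lemma 6:** We have $\mathrm{Res}(z)\le4\|r(p)\|$ and

$$\langle r(p)-r(p'),p-p'\rangle\ge\tfrac12\|r(p)-r(p')\|^2. \tag{16}$$

*Proof:* Since $Jz=-Jv$, we have $\|Jz\|^2+\|Ps\|^2\le\|r\|^2$. Also $\|v\|\le\sqrt2\|r\|$. The vector $s+\nabla f(z)-\nabla f(y)$ is a subgradient at $z$ and lies within $2\|v\|$ of $s$. This proves the first claim.

Let tildes denote differences between the two points. Using $\tilde x=\tilde s-\tilde v$ and $P\tilde y=\tilde y=\tilde z+\tilde v$, we find

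$$\langle\tilde r,\tilde p\rangle=\tfrac12\|\tilde r\|^2+\tfrac12\|\tilde v\|^2+\langle\tilde s,\tilde z\rangle .$$

Put $G=\nabla f(y)-\nabla f(y')$. Monotonicity of $\partial g$ and cocoercivity of $\nabla f$ give

$$\langle\tilde s,\tilde z\rangle\ge\langle G,\tilde y-\tilde v\rangle\ge\tfrac12\|G\|^2-\|G\|\|\tilde v\|\ge-\tfrac12\|\tilde v\|^2 ,$$

and (16) follows. ∎

The next lemma bounds the tracking error by the *increments* $d_k=\|\Delta\hat r_k\|$ of the residual. This is what makes last-iterate estimates possible. Put $\epsilon_k=\|P\theta_k\|$, $\beta_k=\|Pb_k\|$ and

$$S_k=\epsilon_k^2+\frac4\delta\epsilon_{k+1}^2+\frac8{\delta^3}\beta_k^2,\qquad Q_k=\epsilon_k^2+3\epsilon_{k+1}^2+\frac4{\delta^2}\beta_k^2\ \ge\ \frac\delta2S_k .$$

**Lemma 7:** For all $k\ge0$,

$$S_k+Q_{k-1}\le S_{k-1}+\frac{d_k^2}{48},\qquad \sum_{t\le k}\epsilon_t^2\le\frac1{144}\sum_{t\le k}d_t^2. \tag{17}$$

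*Proof:* Step 2 gives $\beta_k\le\eta\beta_{k-1}+\alpha d_k$ and $\epsilon_{k+1}\le\eta\epsilon_k+\beta_k$. By convexity of the square,

$$\beta_k^2\le\eta\beta_{k-1}^2+\alpha^2d_k^2/\delta,\qquad \epsilon_{k+1}^2\le\eta\epsilon_k^2+\beta_k^2/\delta .$$

Consequently,

$$S_k\le\Big(\frac4\delta-3\Big)\epsilon_k^2+\frac{8+4\delta}{\delta^3}\Big(\eta\beta_{k-1}^2+\frac{\alpha^2d_k^2}\delta\Big).$$

The first inequality follows from $(8+4\delta)\eta\le8-4\delta$ and $12\alpha^2/\delta^4=1/48$. Summing it, with $S_{-1}=0$ and $Q_{t-1}\ge3\epsilon_t^2$, gives the second. ∎

### C. Main Result

**Theorem 8:** Suppose Assumptions 1 and 2 hold and each $\nabla f_i$ is $2$-Lipschitz. Let $D_0$ be the distance from $p_0$ to the zero set of $r$.

1. In plain mode, $(x_k,z_k)$ converges to $(\mathbf 1\lambda^*,z^*)$ for some optimal pair. Moreover $\|r_k\|^2=o(1/k)$ and
$$\|r_k\|^2\le\frac{19D_0^2}{\alpha(k+1)} .$$
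2. In anchored mode,
$$\|r_k\|\le\frac{2D_0}{\alpha(k+1)} .$$
3. Run the anchored mode with $\alpha=1/96$ and $\lceil1/\delta\rceil$ mixing rounds per iteration. After $K\ge1$ rounds, the current allocation satisfies
$$\mathrm{Res}(z)\le\frac{1536\,D_0}{\delta K}.$$

*Proof:* 1) By (15), $\Delta p_k=\Delta F_k-\alpha r_{k-1}$ for $k\ge1$. Then (16) and Young's inequality give

$$d_k^2\le\alpha\big(\|r_{k-1}\|^2-\|r_k\|^2+d_k^2\big)+\tfrac14d_k^2+4\|\Delta F_k\|^2 .$$

We have $\|\Delta F_k\|^2\le4Q_{k-1}$ and $\frac34-\alpha\ge\frac{32}{48}$. Put $\Phi_k=\alpha\|r_k\|^2+32S_k$. Adding $32$ times the first inequality of (17) yields

$$\Phi_k+16Q_{k-1}\le\Phi_{k-1}. \tag{18}$$

The points $\bar p_k=p_k-F_k$ satisfy $\bar p_{k+1}=\bar p_k-\alpha r_k$. For any zero $p^*$, (16) and $2\langle r_k,F_k\rangle\le\frac14\|r_k\|^2+8\epsilon_k^2$ give

$$\|\bar p_{k+1}-p^*\|^2\le\|\bar p_k-p^*\|^2-\tfrac\alpha2\|r_k\|^2+8\alpha Q_k .$$

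Let $V_k=\|\bar p_k-p^*\|^2+3\Phi_k/\delta$. Using (18) and $Q_k\ge\delta S_k/2$, we obtain

$$V_{k+1}\le V_k-\tfrac12\Phi_k .$$

Thus $\Phi_k$ is nonincreasing and summable. Hence $\Phi_k=o(1/k)$ and $(k+1)\Phi_k\le2V_0$.

Take $p^*$ nearest to $p_0$. Then $\|r_0\|\le2D_0$ by (16), and $\epsilon_1\le\beta_0\le\alpha\|r_0\|$. This gives $\Phi_0\le17\alpha\|r_0\|^2/\delta$ and $V_0\le\frac{19}2D_0^2$, which proves the rate.

Finally, $p_k$ is bounded, $F_k\to0$ and $r_k\to0$. Any cluster point is a zero of the continuous map $r$. Using it as $p^*$ shows that $V_k\to0$, so $p_k$ and $z_k$ converge.

2) Put $q_t=p_t-p_0$. By (15), $(t+1)q_t-tq_{t-1}=\Delta F_t-\alpha\hat r_{t-1}$. Direct expansion gives, for $t\ge0$,

$$t(t+1)\langle\Delta r_t,\Delta p_t\rangle=\langle\Delta\hat r_t,\Delta F_t-\alpha\hat r_{t-1}\rangle-\langle\hat r_t,q_t\rangle+\langle\hat r_{t-1},q_{t-1}\rangle,$$

$$t(t+1)\|\Delta r_t\|^2=d_t^2-(t+1)\|r_t\|^2+t\|r_{t-1}\|^2 .$$

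Apply (16) and sum over $t\le k$. With $\Sigma=\sum_{t\le k}d_t^2$, we obtain

$$\frac\alpha2\|\hat r_k\|^2+\frac{1-\alpha}2\Sigma\le\frac{k+1}2\|r_k\|^2-\langle\hat r_k,q_k\rangle+\sum_{t\le k}\langle\Delta\hat r_t,\Delta F_t\rangle .$$

By (17) and the Cauchy–Schwarz inequality, the last sum is at most $\frac{\sqrt2}6\Sigma\le\frac{1-\alpha}2\Sigma$. By (16) at the zero nearest to $p_0$, the first two terms on the right total at most $D_0\|\hat r_k\|$. Hence $\|\hat r_k\|\le2D_0/\alpha$.

3) A product of $\lceil1/\delta\rceil$ consecutive weight matrices satisfies Assumption 2 with gap $1/2$, for which $\alpha=1/96$. After $K$ rounds the iteration index satisfies $k+1\ge\delta K/2$. Part 2 and Lemma 6 complete the proof. ∎

To state the lower bound, call a method a *linear-span method* if each agent keeps a subspace of $\mathbb R^d$, initially $\{0\}$, and outputs a point of it. Between rounds, an agent may repeatedly add proximal points of its own cost, with any stepsizes, at points of its subspace. In a round, it may add the subspaces of its neighbors. Algorithm 1 with $f=0$ and $p_0=0$ is of this type.

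**Proposition 9:** Let $m$ be a multiple of $3$, let $\delta=1/m$ and let $K\ge m$. There are costs with $f=0$ and $d=\lfloor3K/m\rfloor+2$, and networks, satisfying Assumptions 1 and 2, such that every linear-span method has $\mathrm{Res}(z)\ge D_0/(13\delta K)$ after $K$ rounds. Here $D_0>0$ is measured from $p_0=0$.

*Proof:* See Appendix B. ∎

## V. APPLICATIONS TO DISTRIBUTED ECONOMIC DISPATCH

We now compute the inertias of two existing methods. As in [1], call $W$ *admissible* if it is symmetric, positive definite and satisfies Assumption 2. Put $\mathcal L=I-W$, and let

$$R_{ij}=(e_i-e_j)^T\mathcal L^\dagger(e_i-e_j)$$

be the effective resistance between $i$ and $j$. With $f=0$, DuSPA [1, Eq. (14)] is

$$x^+=Wx+\tau(y-z),\qquad y^+=y-\tfrac1\tau\mathcal Lx^+,\qquad z^+=\mathrm{prox}_{\gamma\psi}\big(z+\gamma(2x^+-x)\big). \tag{19}$$

It was derived from the method [1, Eq. (9)], which is P-EXTRA [2] applied to the dual problem:

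$$x^+=\mathrm{prox}_{\tau\psi^*}(Wx+\tau y),\qquad y^+=y-\tfrac1\tau\mathcal Lx^+. \tag{20}$$

Both are linear protocols on the states with $\mathbf 1^Ty=0$. For (20) this follows from Moreau's identity, with $s=x^+$ and allocation $z^+=(Wx+\tau y-x^+)/\tau$.

**Corollary 10:** Let $W^{(1)}\ne W^{(2)}$ be any two admissible matrices. The conclusion of Theorem 4 holds for (19) whenever $\gamma,\tau>0$ and $\gamma\tau<\min_q\lambda_{\min}(W^{(q)})$. It holds for (20) for every $\tau>0$.

*Proof:* Condition (E1) holds with $x=\lambda\mathbf 1$ and $y=z$. For the two methods, take respectively

$$\mathcal H=\begin{bmatrix}W&0&-\tau I\\0&\tau^2\mathcal L^\dagger&0\\-\tau I&0&\frac\tau\gamma I\end{bmatrix},\qquad \mathcal H=\begin{bmatrix}W&0\\0&\tau^2\mathcal L^\dagger\end{bmatrix}.$$

Both are positive definite on the state space. As in [1, Lemma 3], substituting the updates gives, for any optimal state $\xi^*$,

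$$\langle\xi^+-\xi,\xi^+-\xi^*\rangle_{\mathcal H}=-\tau\langle s-\mathbf 1\lambda^*,z^+-z^*\rangle\le0 .$$

So $\|\xi_k-\xi^*\|_{\mathcal H}$ is nonincreasing and $\Delta\xi_k\to0$. Every cluster point is a fixed point, hence an optimal state, and (E2) follows.

For (19) we have $s=2x^+-x-(z^+-z)/\gamma$, and (3) holds with

$$\ell_0=\mathbf 1^T(x/\tau-z),\qquad \ell_{ij}=(e_i-e_j)^T(z/\gamma-x+\tau\mathcal L^\dagger y).$$

Therefore

$$\kappa=m/\tau,\qquad \nu_{ij}=2/\gamma+\tau R_{ij}. \tag{21}$$

For (20), the functionals are $\ell_0=\mathbf 1^Tx/\tau$ and $\ell_{ij}=\tau(e_i-e_j)^T\mathcal L^\dagger y$. Thus $\kappa=m/\tau$ and $\nu_{ij}=\tau R_{ij}$.

The resistances determine $W$, because $\mathcal L^\dagger=-\frac12P[R_{ij}]P$. Hence some $R_{ij}$ differs between the two networks, and Theorem 4 applies. ∎

*Remark 3:* The conservation property $\mathbf 1^Ty_k=0$ of [1] holds along all these divergent runs. What switching destroys is the law for $\ell_{ij}$, whose functional contains $\mathcal L^\dagger$.

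The test problem has a simple reading in dispatch. After a change of coordinates, it models two cogeneration units with nearly rigid and nearly equal heat-to-power ratios, while the other buses are nearly inflexible. The split of production between the two units oscillates against one combination of the prices. On average, each change of network amplifies this oscillation.

For example, take $14$ buses on a ring with link weight $1/6$, and the values $\tau=0.01$, $\gamma=5$ used in [1]. Suppose the two units are neighbors and the link between them fails and is repaired from time to time. Their effective resistance alternates between $39/7$ and $78$. By (21), $\nu_{ij}$ alternates between about $0.456$ and $1.18$, so Theorem 4 holds with $\sigma\approx0.028$.

## VI. CONCLUSION

We have shown that an exact linear splitting protocol can tolerate slow switching for all convex costs only if its ratios of trade inertia to price inertia are the same on all networks involved. The delay inequality makes this impossible for size-independent protocols on large rings. With a known spectral gap, the conservation laws can be made independent of the network, and the optimal last-iterate rate is attainable.

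The negative results use two resources and constant linear coefficients. They do not cover a single resource, nonlinear adaptation of the coefficients, or several proximal steps per iteration. We have also proved only that equal ratios are necessary, and a full characterization of the protocols that tolerate switching remains open.

## APPENDIX A: PROOF OF LEMMA 3

The proximal step solves (7) together with $z+\Gamma s=C\xi$. This linear system has coefficients affine in $(\varepsilon,\mu)$ and is uniquely solvable at $(0,0)$. For $0\le\mu\le\varepsilon$, the map $\xi\mapsto(z,s)$ therefore differs from its value at $(0,0)$ by $O(\varepsilon)$. Consequently $M=M_0+O(\varepsilon)$, where $M_0=\mathrm{diag}(A',A)$.

At $\varepsilon=\mu=0$, the state $U(a,b)$ is optimal and has $(z_i^1,s_i^2)=(a,b)$. This proves (11).

By (4), $M_0^n\to U\Lambda$. Thus $M_0$ is power bounded and commutes with $U\Lambda$. Its powers decay like $\varrho^n$ on $\ker\Lambda$, for some $\varrho<1$.

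Let $\xi_n=M^n\xi_0$ with $\|\xi_0\|=1$ and $n\le2L/\varepsilon$. The constants below may depend on $L$. In the norm $\sup_t\|M_0^t\xi\|$, the map $M$ has norm at most $1+O(\varepsilon)$. Hence $\xi_n=O(1)$.

The component $\phi_n=\xi_n-U\Lambda\xi_n$ lies in $\ker\Lambda$ and satisfies $\phi_{n+1}=M_0\phi_n+O(\varepsilon)$. Therefore $\phi_n=O(\varrho^n+\varepsilon)$.

Put $c_n=\Lambda\xi_n$. By (3), (7) and (11),

$$c_{n+1}-c_n=\varepsilon\Big(\frac{s_i^2}{\nu_{ij}},-\frac{z_i^1}\kappa\Big)+O(\mu)=\varepsilon\Omega c_n+O(\varepsilon\varrho^n+\varepsilon^2+\mu).$$

We have $I+\varepsilon\Omega=e^{\varepsilon\Omega}+O(\varepsilon^2)$, and $e^{t\Omega}$ is bounded for $0\le t\le2L$. Summing the errors over at most $2L/\varepsilon$ steps gives $c_n=e^{n\varepsilon\Omega}c_0+O(\varepsilon+\mu/\varepsilon)$. Since $\xi_n=Uc_n+\phi_n$, (10) follows. ∎

## APPENDIX B: PROOF OF PROPOSITION 9

We use the rotating star of [20] and a chain of coordinates as in [10]. Split the agents into three groups of size $n=m/3$. Their costs are the indicator functions of

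$$\{z:z^1=1,\ z^2=z^3,\ z^4=z^5,\dots\},\qquad\{z:z^1=z^2,\ z^3=z^4,\dots\},\qquad\{0\}.$$

Price zero with allocations $(1,\dots,1)$, $-(1,\dots,1)$ and $0$ is an optimal pair. Hence $0<D_0\le\sqrt{2nd}$.

Each network is a star whose center cycles through the third group. Its weight matrix is $I$ minus $1/m$ times its graph Laplacian, so $\|W_k-J\|=1-1/m$.

The projection of the first group can introduce a new odd coordinate only from the preceding even one, apart from coordinate $1$. The projection of the second group can introduce a new even coordinate only from the preceding odd one. Each new coordinate must therefore cross between these groups before the next can appear.

A crossing takes more than $n$ rounds. Indeed, leaves hear only the center, and none of the next $n$ centers holds the new coordinate at the start of its round. After $K$ rounds, coordinate $d=\lfloor K/n\rfloor+2$ is thus zero at every agent.

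If $\mathrm{Res}(z)$ is finite, every output satisfies its local constraints. The alternating sum $\sum_l(-1)^{l+1}z_i^l$ is then $1$ in the first group and $0$ in the other two. It follows that $\|\sum_iz_i\|\ge n/\sqrt d$, and

$$\mathrm{Res}(z)\ge\|Jz\|\ge\sqrt{\frac n{3d}}\ge\frac{D_0}{\sqrt6\,d}.$$

Since $K\ge m$, we have $d\le5\delta K$, and the bound follows. ∎
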